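# Escaping Spurious Minima with a Two-Sided Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

For a two-linear-layer network with binary activation and Gaussian data, Yin et al. (2019) proved that the ReLU and clipped ReLU straight-through estimators (STEs) give descent algorithms. They judged the identity STE a poor choice because it is unstable near certain local minima. Those minima are the spurious ones, which raises a question: *where does training go after it is repelled from them?* We prove that, for an explicit set of teachers, it goes to the global minimum from every initialization. Let $\nu$ be the coefficient of variation of the teacher's $m$ output weights. Spurious minima exist exactly when $\nu>\sqrt{m^2-1}/(m+1)$, and they then trap both ReLU STEs. The identity STE converges globally whenever $\nu<(\sqrt{m^2-1}+m)/(m+1)$, which is more than twice as large, and this threshold is sharp. The same sharp threshold holds for every bounded symmetric unimodal STE, and any positive leak added to the ReLU STE raises its threshold. The escape uses no noise. The filter shrinks to the size of one step and oscillates around the origin, and an exact identity for this oscillation determines the threshold.

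## 1 Introduction

Quantized activations reduce the cost of inference, but their derivative vanishes almost everywhere. The straight-through estimator (Hinton, 2012; Bengio et al., 2013) substitutes a surrogate derivative $\mu'$ in the backward pass. The resulting search direction is called the coarse gradient.

One way to judge a surrogate is to ask how well the coarse gradient imitates the gradient of the population loss. Yin et al. (2019) made this comparison in a two-layer convolutional model. The ReLU and clipped ReLU coarse gradients vanish at the local minimizers, whereas the identity coarse gradient fails to vanish at the spurious ones. But a faithful imitation of the gradient also inherits its traps. We keep their model and algorithm, and compare STEs by the set of teachers that they learn from every initialization. Under this criterion the ranking is reversed.

### 1.1 Related Works

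The convergence theorem of Yin et al. (2019) assumes that the filter norm stays bounded away from zero, and it guarantees only a critical point. Their global result for the two ReLU STEs also requires an initialization already correlated with the teacher in both layers. They do not determine where the identity STE ends up.

For the analogous network with ReLU *activation*, Du et al. (2018) showed that gradient descent can converge to a spurious minimum. Zhou et al. (2019) avoided that minimum by injecting and annealing noise. Our mechanism is deterministic and comes from the bias of the coarse gradient.

Later STE theory covers classification on structured data (Long et al., 2021), the generalization of the identity STE with a fixed output layer (Ying, 2026), and wide rounded networks (Eamaz, 2026). For quantized *weights*, oscillation across a threshold is well known (Nagel et al., 2022), and has been analyzed through recurrence and occupation times (Long et al., 2023; Jeong et al., 2025). Here the weights are real, the whole filter direction oscillates, and the oscillation drives a second trainable layer.

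We borrow three ideas. Averaging at a discontinuity goes back to sliding modes (Filippov, 1988). Extracting constraints on oscillations from telescoping sums is related to the oscillation compensation of Bolte et al. (2020). The final convergence argument tracks the component of the filter along the teacher, as in the perceptron theorem (Novikoff, 1962).

### 1.2 Main Contributions

We consider STEs with an arbitrary nonincreasing profile and a *leak* $\alpha\in[0,1]$, the ratio of the surrogate derivative on the negative side to that on the positive side.

- For every $\alpha>0$, we prove convergence to the global minimum from every initialization when $\nu<\nu_m(\alpha)$. The threshold is explicit, increases with $\alpha$, and does not depend on the profile. No lower bound on the filter norm is assumed.
- The threshold is sharp for $\alpha=1$, and for all $\alpha\ge 1/2$ when $m\ge3$.
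- STEs with $\alpha=0$ are trapped on an open set whenever a spurious minimum exists. Every STE in the class is trapped on an open set when $\nu\ge7/3$.

To our knowledge, this is the first proof that an STE converges from every initialization in this model in the presence of spurious minima.

**Organization.** Section 2 sets up the model. Section 3 states the results and outlines the analysis. Section 4 compares specific STEs. All proofs are in the appendix.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\mathbf 1\in\mathbb R^m$ is the all-ones vector. We write $\zeta\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I_n)$. Positive constants $c,C$ may change between lines, and never depend on the learning rate or the iteration number.

## 2 The Two-Layer CNN with Binary Activation

Let $m,n\ge2$, and let $Z\in\mathbb R^{m\times n}$ have i.i.d. standard Gaussian entries. With $\sigma(x)=1_{\{x>0\}}$ and a teacher $(v^*,w^*)$ satisfying $\|w^*\|=1$, the population loss is
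$$f(v,w)=\tfrac12\,\mathbb E\big(v^\top\sigma(Zw)-v^{*\top}\sigma(Zw^*)\big)^2 .$$
We assume $\mathbf 1^\top v^*\ne0$. Otherwise $(-v^*,-w^*)$ also has zero loss, and there is nothing to escape from. Put
$$v_\parallel=\frac{\mathbf 1^\top v^*}{m}\mathbf 1,\qquad v_\perp=v^*-v_\parallel,\qquad a=\|v_\parallel\|^2,\qquad b=\|v_\perp\|^2,\qquad \nu=\sqrt{b/a}.$$
Thus $\nu$ is the standard deviation of the entries of $v^*$ divided by the absolute value of their mean.

### 2.1 Coarse Gradient Descent with a Leak

An *STE with leak* $\alpha\in[0,1]$ has the form
$$\mu'(x)=\varphi(x),\qquad \mu'(-x)=\alpha\varphi(x)\qquad(x>0),$$
where $\varphi\ge0$ is nonincreasing and $0<\varphi(0+)<\infty$. The ReLU and clipped ReLU STEs have $\alpha=0$. The identity, sigmoid, hard-tanh and triangular STEs have $\alpha=1$. Leaky ReLUs give the intermediate values.

We study Algorithm 1 of Yin et al. (2019):
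$$v^{t+1}=v^t-\eta\,\frac{\partial f}{\partial v}(v^t,w^t),\qquad w^{t+1}=w^t-\eta\,g(v^t,w^t),\tag{1}$$
$$g(v,w)=\mathbb E\Big[Z^\top\big(\mu'(Zw)\odot v\big)\big(v^\top\sigma(Zw)-v^{*\top}\sigma(Zw^*)\big)\Big].$$
Write $w=ru$ with $r=\|w\|$, and let $\theta$ be the angle between $u$ and $w^*$. The *axis* is the line $\mathbb Rw^*$. If an iterate is exactly $0$, we break the tie by evaluating the loss and the update in the limit $r\downarrow0$ with $u=-w^*$. Throughout, $\eta\le4/(m+1)$.

### 2.2 Preliminaries

Define
$$\gamma=1-\frac{2\theta}{\pi},\qquad \kappa=\frac{1-\alpha}{1+\alpha},\qquad P=v^\top v^*,\qquad R=\|v\|^2+\kappa(\mathbf 1^\top v)\,\mathbf 1^\top(v-v^*).$$
By Lemma 1 of Yin et al. (2019), the loss depends on $w$ only through $\gamma$:
$$f=f_0(v)-\tfrac14\gamma P,\qquad f_0(v)=\tfrac18\big(\|v\|^2+\|v^*\|^2+(\mathbf 1^\top(v-v^*))^2\big).\tag{2}$$
For fixed $\gamma$, its minimizer is $\bar v(\gamma)=\frac{m+\gamma}{m+1}v_\parallel+\gamma v_\perp$. By their Proposition 1, spurious local minimizers exist exactly when $\nu^2>\frac{m-1}{m+1}$. They are the points with $v=\bar v(-1)$ and $\theta=\pi$, and their loss is $\frac{ma}{2(m+1)}$.

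We use the coordinates
$$v=kv_\parallel+qv_\perp+v^\circ,\qquad k=\frac{m+p}{m+1},\qquad v^\circ\perp v_\parallel,\,v_\perp .$$
If $b=0$, we define $q$ by $q_0=1$ and the recursion (4) below. With $N=mak(1-k)$,
$$P=ak+bq,\qquad R=ak^2+bq^2-\kappa N+\|v^\circ\|^2.\tag{3}$$
Finally, let $\psi(x)=\frac{1+\alpha}2\varphi(|x|)$, with $\varphi(0)=\varphi(0+)$, and set
$$A(r)=\tfrac12\mathbb E\big[|\zeta|\psi(r\zeta)\big],\qquad G(w)=\tfrac12\mathbb E\big[z\,\psi(w^\top z)\operatorname{sgn}(w^{*\top}z)\big],\qquad A_0=A(0).$$

**Lemma 1.** *We have $g=RA(r)u-PG(w)$. As $r\to0$, $g=A_0(Ru-Pw^*)+o(1)$, uniformly in $u$ and in bounded $v$. Moreover,*
$$p_{t+1}=p_t+\tfrac{(m+1)\eta}4(\gamma_t-p_t),\qquad q_{t+1}=q_t+\tfrac\eta4(\gamma_t-q_t),\qquad v^{\circ}_{t+1}=(1-\tfrac\eta4)v^\circ_t,\tag{4}$$
*and for $\omega=\pm1$,*
$$\|v^{t+1}-\bar v(\omega)\|\le(1-\tfrac\eta4)\|v^t-\bar v(\omega)\|+\tfrac\eta4|\gamma_t-\omega|\,\|v^*\|.\tag{5}$$

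Hence $v^t$ is bounded and approaches the invariant box $\mathcal K=\{p,q\in[-1,1],\ v^\circ=0\}$.

## 3 Main Results

Set
$$\nu_m(\alpha)=\frac{\sqrt{m^2-1}+m\sqrt{2\alpha/(1+\alpha)}}{m+1}.$$
The condition for spurious minimizers to exist is precisely $\nu>\nu_m(0)$.

**Theorem 1 (Global convergence).** *Let $\alpha>0$ and $\nu<\nu_m(\alpha)$. For every $C_0$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all initializations with $\|v^0\|,\|w^0\|\le C_0$, the iterates (1) satisfy*
$$v^t\to v^*,\qquad\theta_t\to0,\qquad f(v^t,w^t)\to0.$$
*For each $\delta>0$, at most $C_\delta/\eta$ iterates have loss greater than $\delta$. The constant $C_\delta$ is uniform over these learning rates and initializations.*

**Theorem 2 (Traps).** *The following hold for all sufficiently small $\eta$.*

1. *If $\alpha=0$ and $\nu>\nu_m(0)$, the iterates converge to a spurious minimizer from a nonempty open set of initializations.*
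2. *Suppose that $\alpha=1$, or that $\alpha\ge\frac12$ and $m\ge3$. If $\nu>\nu_m(\alpha)$ and the algorithm starts at a spurious minimizer, then $\inf_t f(v^t,w^t)>0$.*
3. *For any $\alpha\in[0,1]$, if $\nu\ge7/3$, then $\inf_t f(v^t,w^t)>0$ on a nonempty open set of initializations.*

*The open sets and the lower bounds on the loss do not depend on $\eta$.*

**Remark 1.** For a symmetric STE started exactly at a spurious minimizer, the two theorems give a dichotomy. Training reaches the global minimum if $\nu<\nu_m(1)$, and never approaches it if $\nu>\nu_m(1)$.

**Remark 2.** The escape has to pass through the origin. Near a spurious minimizer $P<0$. By Lemma 9, $\theta_t$ then cannot decrease while $r_t\ge M\eta$, and (5) keeps $v^t$ nearby. An analysis that assumes a fixed lower bound on $\|w^t\|$ therefore cannot see the escape.

We now outline the analysis.

### 3.1 Oscillation at the Origin

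At a spurious minimizer, $g=(1-\kappa)NA(r)u$. For $\alpha>0$, the update thus shortens $w$ without changing the loss. Once $r$ is of order $\eta$, the filter overshoots the origin and oscillates. By (4), the second layer responds to the time average of $\gamma$.

Averaging the update shows that the mean of $\cos\theta$ is $P/R$. This does not control the mean of $\gamma$ well enough. For example, angles $\pi$ and $\pi/3$ with frequencies $2/3$ and $1/3$ give mean cosine $-1/2$ but mean $\gamma$ equal to $-5/9$. The next identity shows that the iteration cannot produce such unfavorable mixtures.

**Lemma 3.1.** *Let $V(w)=r\gamma$ and $V(0)=0$. Then $V$ is Lipschitz. For every $r\ge0$, unit vector $u$ and real $h,h'$, there is $\lambda\in[2/\pi,1]$ such that*
$$V(ru-hu+h'w^*)=V(ru)-h\gamma(u)+\lambda h'.$$
*If $u=\pm w^*$, we may take $\lambda=1$.*

Telescoping this identity puts the mean of $\gamma$ between $P/R$ and $\frac2\pi P/R$. When $P<0$, the worst case is therefore oscillation along the axis.

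To make this precise, take runs with bounded initializations and $\eta\to0$, and interpolate them linearly in the time $s=\eta t/4$. Along a subsequence, $(v,w)$ converges locally uniformly and the step functions $\gamma_t$ converge weak-$*$. We call the limit a *limit path*. Its *zero times* are the times with $w=0$. Its *excursions* are the maximal intervals on which $w\ne0$.

**Lemma 3.2.** *A limit path is Lipschitz and satisfies, almost everywhere,*
$$p'=(m+1)(\gamma-p),\qquad q'=\gamma-q,\qquad (v^\circ)'=-v^\circ .$$
*On excursions, $\gamma=\gamma(w)$ and $w'=-4g$. At almost every zero time, one of the following holds:*

- *(i) $R\ge|P|$ and $R\gamma=\lambda P$ for some $\lambda\in[2/\pi,1]$;*
- *(ii) $R=-|P|<0$ and $\gamma=-\operatorname{sgn}P$.*

*If the runs lie on the axis, then $\lambda=1$.*

### 3.2 The Threshold

In case (i) with $P<0$, the coordinate $q$ increases whenever $P-qR>0$. The threshold $\nu_m(\alpha)$ is the condition for this to hold along the whole diagonal $p=q\le0$. Define
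$$h(\xi)=\frac{a(m-\xi)(m+1-\xi-\kappa m\xi)}{(m+1)^2}-b\xi(1-\xi).$$

**Lemma 4.** *On $\mathcal K$, the functions $P$ and $R$ are nondecreasing in $p$. At $p=q=-\xi$ we have $P+\xi R=(1+\xi)h(\xi)$. Let $\alpha>0$.*

1. *If $\nu<\nu_m(\alpha)$, then $R+P>0$ on $\mathcal K\cap\{p\ge q\}$, and $P-qR>0$ on $\mathcal K\cap\{p\ge q,\ q\le0\}$.*
2. *If $\nu>\nu_m(\alpha)$, then $h(\xi_*)<0$, where $\xi_*=\frac{\tau_*}{1+\tau_*}$ and $\tau_*=\sqrt{\frac{m+1}{(m-1)(1-\kappa)}}$.*

### 3.3 From Escape to Convergence

Limit paths describe only time intervals of bounded length. Exact convergence at a fixed learning rate comes from a separate argument.

**Lemma 5.** *There is $\varepsilon>0$ for which the open set*
$$\mathcal T=\{\|v-v^*\|<\varepsilon,\ \min(r,\theta)<\varepsilon\}$$
*has the following property. For small $\eta$ and every $\delta>0$, a run started in $\mathcal T$ has at most $C_\delta/\eta$ iterates with $\|v^t-v^*\|+\theta_t>\delta$. The constant is uniform for bounded $r_0$.*

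It remains to show that every run reaches $\mathcal T$. The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 6.** *A limit path that avoids $\mathcal T$ has arbitrarily large zero times.*

**Lemma 7.** *Every limit path with $w(0)=0$ and $v(0)\in\mathcal K$ enters $\mathcal T$.*

## 4 Comparison of Estimators

The table evaluates $\nu_m(\alpha)$. Its first column of values also marks the onset of spurious minima.

| $m$ | ReLU, clipped ReLU | Leaky ReLU, $\alpha=\frac12$ | Identity, sigmoid, hard-tanh |
|---|---|---|---|
| $3$ | 0.707 | 1.319 | 1.457 |
| $9$ | 0.894 | 1.629 | 1.794 |
| $\to\infty$ | 1 | 1.816 | 2 |

For an example, let the teacher count its detections in $j$ of the $m$ patches, so that $v^*\in\{0,1\}^m$ has $j$ ones. Then $\nu=\sqrt{(m-j)/j}$.

With $m=9$ and $j=3$ or $4$, both ReLU STEs fail on an open set, while the identity STE succeeds from every initialization. With $j=2$, the identity STE fails from a spurious minimizer. With $j=1$, every STE in our class fails on an open set. As $m\to\infty$, spurious minima appear below the density $j/m=1/2$, and the identity STE overcomes them down to the density $1/5$.

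## 5 Concluding Remarks

The instability found by Yin et al. (2019) can carry training out of a spurious minimum and on to the teacher. For symmetric STEs we determined the exact threshold for this to happen from every initialization.

Some questions remain open. We have not treated equality in the threshold, or proved sharpness for leaks outside the range of Theorem 2(2). The initializations in that statement form a null set. For convergence from *almost* every initialization, our results therefore leave a gap between $\nu_m(\alpha)$ and $7/3$. The constants $\eta_0$ and $C_\delta$ come from compactness and are not explicit. Finally, the results concern population training of this model, and do not rank STEs for deep networks.

## Appendix

### A. Additional Supporting Lemmas

Write $w^*=u\cos\theta+u_\perp\sin\theta$ and $G=G_uu+G_\theta u_\perp$, where $u_\perp$ is a unit vector orthogonal to $u$. Put
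$$B(r)=\mathbb E\psi(r\zeta)/\sqrt{2\pi},\qquad J=G^\top w^*-A\cos\theta .$$

**Lemma 8.** *The functions $A\le B$ are continuous, positive and nonincreasing, with $B(0)=A_0$. The functions $G_u,G_\theta$ are continuous in $(r,\theta)\in[0,\infty)\times[0,\pi]$, and $G=A_0w^*$ at $r=0$. Moreover:*

1. *$|G_u|\le A$ and $|G_u+A|\le C(\pi-\theta)$.*
2. *$B(r)\sin\theta\le G_\theta\le\min\{B(r),A_0\sin\theta\}$.*
3. *$0\le G^\top w^*\le A_0$ and $J\ge0$. For $r\le1$ and $\theta\ge\delta>0$, we have $J\ge c_\delta>0$.*

*Proof.* Continuity follows from dominated convergence, since a monotone function has only countably many jumps. Positivity, monotonicity and the values at $r=0$ follow from the definitions. Chebyshev's association inequality gives $A\le B$, because $\psi(r\zeta)$ is nonincreasing in $|\zeta|$.

Let $z_1=u^\top z$. Then $G_u=\frac12\mathbb E[z_1\psi(rz_1)\operatorname{sgn}(w^{*\top}z)]$, so $|G_u|\le A$. The integrand of $G_u+A$ is supported on two planar sectors of angle $\pi-\theta$, which gives the other bound in (1).

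Integrating first over $u_\perp^\top z$ gives, for $0<\theta<\pi$,
$$G_\theta=\frac1{\sqrt{2\pi}}\mathbb E\big[\psi(rz_1)e^{-z_1^2\cot^2\theta/2}\big]=B(r\sin\theta)\sin\theta .$$
Claim (2) follows, since $B$ is nonincreasing and $rB(r)=\frac1{2\pi}\int\psi(x)e^{-x^2/2r^2}dx$ is nondecreasing.

Finally, $G^\top w^*=\frac12\mathbb E[|w^{*\top}z|\psi(rz_1)]\in[0,A_0]$. Jensen's inequality gives $\mathbb E[\,|w^{*\top}z|\mid z_1]\ge|z_1|\cos\theta$, and the inequality is almost surely strict when $\theta>0$. Compactness completes (3). ∎

**Lemma 9.** *Fix a bound on $\|v^t\|$. There is $M$ such that, whenever $r_t\ge M\eta$,*
$$\theta_t-\theta_{t+1}=\arctan\frac{\eta PG_\theta}{r_t-\eta u^\top g},\qquad r_t-\eta u^\top g\in[r_t/2,\,3r_t/2].\tag{6}$$
*Given $\delta_0,\delta>0$, there are also $r_*=r_*(\delta_0)>0$ and $\Lambda=\Lambda(\delta_0,\delta)$ with the following property. Let $\omega=\pm1$, and let $\vartheta_t$ be the angle between $w^t$ and $\omega w^*$. Suppose that*
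$$r_t\ge M\eta,\qquad\omega P_t\ge\delta_0,\qquad R_t+\omega P_t\ge\delta_0\qquad(t_0\le t\le t_1).$$
*Then $\vartheta_{t+1}\le\vartheta_t$ for these $t$. If also $\vartheta_{t_1}\ge\delta$, and either $r_{t_0}\le r_*$ or $\vartheta_{t_0}\le\pi/2$, then*
$$\max_{t_0\le t\le t_1}r_t\le\Lambda r_{t_0},\qquad t_1-t_0\le\frac{\Lambda r_{t_0}}{\eta B(\Lambda r_{t_0})}.$$

*Proof.* By Lemma 1, $w^{t+1}=(r-\eta u^\top g)u+\eta PG_\theta u_\perp$. Lemma 8 gives $\|g\|\le CB(r)$. For large $M$, the first coefficient therefore lies in $[r/2,3r/2]$. The rotation angle then has absolute value at most $\sin\theta$, so the step does not cross the axis. This proves (6) and the monotonicity of $\vartheta_t$.

Choose $r_*$ and $\delta_1<\pi/2$ so small that $r\le r_*$ and $\vartheta\ge\pi-\delta_1$ imply
$$u^\top g\ge A_0\delta_0/2,\qquad |P|G_\theta\le A_0\delta_0/4 .$$
In that range, $r$ falls by at least $\eta A_0\delta_0/4$ per step. This initial stage lasts at most $Cr_{t_0}/\eta$ steps, and it is absent if $\vartheta_{t_0}\le\pi/2$.

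Afterwards $\vartheta_t\in[\delta,\pi-\delta_1]$. Each step decreases $\vartheta$ by at least $c\eta B(r_t)/r_t$, and changes $\log r$ by at most $C\eta B(r_t)/r_t$. Thus $\sum_t\eta B(r_t)/r_t\le\pi/c$. This bounds first $r_t/r_{t_0}$ and then the number of steps. ∎

### B. Main Proofs

**Proof of Lemma 1.** Let $Z_j$ denote the rows of $Z$. Almost surely, the residual equals
$$\tfrac12\sum_j\big(v_j\operatorname{sgn}(Z_j^\top u)-v_j^*\operatorname{sgn}(Z_j^\top w^*)\big)+\tfrac12\mathbf 1^\top(v-v^*).$$
Multiply by $\sum_iv_iZ_i\mu'(Z_i^\top w)$, where $\mu'=\psi\cdot(1+\kappa\operatorname{sgn})$. Terms with $i\ne j$ have mean zero by independence, and terms odd in $Z_i$ have mean zero by symmetry. The remaining terms sum to $RAu-PG$. The expansion at $r=0$ follows from Lemma 8.

By (2), $4\,\partial f/\partial v=v-\gamma v^*+\mathbf 1\mathbf 1^\top(v-v^*)$, which gives (4). It also gives (5), since $\|I-\frac\eta4(I+\mathbf 1\mathbf 1^\top)\|\le1-\frac\eta4$. ∎

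**Proof of Lemma 3.1.** The function $V$ is the positively homogeneous extension of a Lipschitz function on the sphere, so it is Lipschitz. Since $\gamma(-u)=-\gamma(u)$, we have $V((r-h)u)=(r-h)\gamma(u)$, even when $r-h<0$.

Off the axis, the derivative of $V$ in the direction $w^*$ is
$$\lambda(\theta)=\gamma\cos\theta+\tfrac2\pi\sin\theta,\qquad\text{and}\qquad\lambda'(\theta)=-\gamma\sin\theta .$$
Thus $\lambda$ decreases from $1$ to $2/\pi$ on $[0,\pi/2]$ and increases back to $1$ on $[\pi/2,\pi]$. On the axis, $V(w)=w^\top w^*$ and the derivative is $1$. Integrating from $(r-h)u$ to $(r-h)u+h'w^*$ proves the claim. ∎

**Proof of Lemma 3.2.** The steps are $O(\eta)$, so the limit is Lipschitz. The recursions (4) are linear in $\gamma$ and pass to the limit. The statement on excursions follows from the continuity of $g$ away from $w=0$.

Put $x=w^\top w^*$. Lemmas 1 and 3.1, together with $r_{t+1}\ge u_t^\top w^{t+1}$, give
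$$
\begin{aligned}
x_{t+1}-x_t&=\eta A_0\big(P_t-R_t\cos\theta_t+o(1)\big),\\
r_{t+1}-r_t&\ge\eta A_0\big(P_t\cos\theta_t-R_t+o(1)\big),\\
V_{t+1}-V_t&=\eta A_0\big(\lambda_tP_t-R_t\gamma_t+o(1)\big),
\end{aligned}
$$
where the errors vanish as $r_t\to0$. Pass to weak-$*$ limits $\chi$ of $\cos\theta_t$ and $\lambda$ of $\lambda_t$. The rescaled difference quotients converge weak-$*$ to $x'$, $r'$ and $V'$, which vanish at almost every zero time. On bounded sets of zero times, the errors vanish uniformly. Hence, at almost every zero time,
$$P=R\chi,\qquad R\ge P\chi,\qquad R\gamma=\lambda P .$$

If $R\ge0$, this gives (i). If $R<0$, then $R\ge R\chi^2$ forces $|\chi|=1$. Thus $R=-|P|$ and $\chi=-\operatorname{sgn}P$. Where $\chi=\pm1$, weak convergence of $\cos\theta_t\in[-1,1]$ implies local convergence in measure. So $\gamma=\chi$ there, which gives (ii). ∎

**Proof of Lemma 4.** On $\mathcal K$ we have $k\ge\frac{m-1}{m+1}\ge\frac13$, and therefore
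$$m(2k-1)\ge\frac{m(m-3)}{m+1}\ge-\frac23 .\tag{7}$$
Hence $\partial R/\partial k=a(2k+\kappa m(2k-1))\ge0$. Also $\partial P/\partial k=a>0$.

At $p=q=-\xi$, we have $1-k=\frac{1+\xi}{m+1}$ and $1+\xi k=\frac{(1+\xi)(m+1-\xi)}{m+1}$. Thus
$$P+\xi R=ak\big(1+\xi k-\kappa m\xi(1-k)\big)-b\xi(1-\xi^2)=(1+\xi)h(\xi).$$

For $\kappa<1$, both $h(0)$ and $h(1)$ are positive. For $\xi=\tau/(1+\tau)$ with $\tau>0$,
$$\frac{h(\xi)}{a\xi(1-\xi)}=\frac{\big(m+(m-1)\tau\big)\big(m+1+(1-\kappa)m\tau\big)}{(m+1)^2\tau}-\nu^2 .$$
By the AM–GM inequality, the fraction on the right is smallest at $\tau_*$. Its minimum is
$$\frac{(\sqrt{m^2-1}+m\sqrt{1-\kappa})^2}{(m+1)^2}=\nu_m(\alpha)^2 .$$
This proves (2). With monotonicity in $p$, it also proves the second inequality in (1).

It suffices to check $R+P>0$ on the diagonal $p=q$, where
$$R=qP+(1-\kappa)N.\tag{8}$$
If $P\ge0$, then $R+P=(1+q)P+(1-\kappa)N>0$, because $N>0$ unless $q=1$. If $P<0$, then $q<0$, and $P-qR>0$ gives $R>|P|/|q|\ge|P|$. ∎

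**Proof of Lemma 5.** Choose a ball $\mathcal U$ around $v^*$ on which $k\ge0$, $bq\ge0$ and $P,R\ge\delta_0>0$. Let $L$ bound $\|g\|$ on $\mathcal U$. We first argue up to the first exit of $v^t$ from $\mathcal U$.

Since $\gamma_t\le1$, the recursions (4) bound each of $(k_t-1)_+$, $(q_t-1)_+$ and $\|v_t^\circ\|$ by $C\varepsilon(1-\eta/4)^t$. By (3),
$$P-R=(1+\kappa m)ak(1-k)+bq(1-q)-\|v^\circ\|^2 .\tag{9}$$
Hence $P_t-R_t\ge-C\varepsilon(1-\eta/4)^t$. For $x=w^\top w^*$, Lemma 8 now gives
$$x_{t+1}-x_t=\eta\big(RJ+(P-R)G^\top w^*\big)\ge\eta\delta_0J_t-C\eta\varepsilon(1-\eta/4)^t.\tag{10}$$

Call an iterate *inner* if $r_t<(M+L)\eta$, and *outer* otherwise. Let $X_t=\min\{x_t,(M+2L)\eta\}$. At inner iterates, $X$ satisfies (10). At outer iterates, it satisfies (10) with $J_t$ replaced by $0$. Since $X_0\ge-\varepsilon$, summation and Lemma 8(3) show that at most $C_\delta(1+\varepsilon/\eta)$ inner iterates have $\theta_t\ge\delta$.

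Next consider a maximal block of outer iterates starting at some $t_0>0$. It starts with $r\le(M+2L)\eta$, which is below $r_*$ for small $\eta$. By Lemma 9, it contains at most $C_\delta$ iterates with $\theta_t\ge\delta$. If it contains any, then the preceding inner iterate also has $\theta\ge\delta$, because its norm is at least $M\eta$. The number of such blocks is therefore bounded by the previous count.

An outer block starting at time $0$ contributes at most $C_\delta/\eta$ iterates, by Lemma 9 with $\varepsilon\le r_*$. If $\varepsilon\le\delta$, it contributes at most $1+C_\delta\varepsilon/\eta$, since either $\theta_0<\delta$ or $r_0<\varepsilon$.

For $\varepsilon\le\delta$, these counts and (5) give
$$\|v^t-v^*\|\le\varepsilon+C\delta+C_\delta(\eta+\varepsilon)$$
up to and including the exit time. Choose $\delta$ small, and then $\varepsilon$ and $\eta$ small. This shows that $v^t$ never leaves $\mathcal U$.

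With $\varepsilon$ now fixed, the counts show that for every $\delta>0$, at most $C_\delta/\eta$ iterates have $\theta_t\ge\delta$. Summing (5) then gives $\sum_t(\|v^t-v^*\|-C\delta)_+\le C_\delta/\eta$. The lemma follows after rescaling $\delta$. ∎

For the next two proofs, put $D=p-q$. Along a limit path, $k'=\gamma-p$ and
$$D'=-D+mk'=-(m+1)D+m(\gamma-q).\tag{11}$$
Since $\|v'\|^2\ge a(k')^2$, it follows that
$$v'\in L^2\quad\Longrightarrow\quad D\to0\ \text{ and }\ \gamma-q=k'+D\in L^2.\tag{12}$$
On an excursion,
$$r'=-4(RA-PG_u),\qquad\theta'=-\frac{4PG_\theta}r,\qquad f'=-\tfrac14\|v'\|^2-\tfrac14P\gamma'\le-\tfrac14\|v'\|^2.\tag{13}$$
Because $G_\theta\le A_0\sin\theta$, an excursion lies either entirely on the axis or entirely off it.

**Proof of Lemma 6.** Suppose there is an infinite excursion. By (13), $f$ converges and $v'\in L^2$. Thus (12) applies and $v-\bar v(q)\to0$.

Let $F(q)$ be the loss at $v=\bar v(q)$ and $\gamma=q$. It is a nonconstant quadratic, since $F'(q)=-\bar v(q)^\top v^*/4$. By (2), $f-F(q)+\frac14(\gamma-q)P\to0$. Since $q$ is Lipschitz and $\gamma-q\in L^2$, the function $F(q(s))$ converges. The level sets of $F$ are finite, so $q\to q_\infty\in[-1,1]$. Let $P_\infty,R_\infty$ be the corresponding limits. Lemma 4 gives $R_\infty+P_\infty>0$.

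If $q_\infty=1$, then $v\to v^*$ and $\gamma$ is close to $1$ at arbitrarily late times. The path then enters $\mathcal T$, a contradiction.

If $P_\infty\le0$, then eventually $r'\le-4(R-|P|)A(r)\le-cA(r)$. So $r$ reaches $0$ in finite time, a contradiction.

It remains to consider $P_\infty>0$ and $q_\infty<1$. Now $\gamma$ is eventually nondecreasing, and so $\gamma\to q_\infty$. If $q_\infty=-1$, then eventually $\gamma=-1$ and $r'=-4(R+P)A(r)$, so again $r$ reaches $0$. If $|q_\infty|<1$, Lemma 8 gives, for large $s$,
$$|(\log r)'|\le CB(r)/r\le C|\theta'|.$$
Since $\theta$ is monotone, $r$ is bounded. Then $\theta'\le-c$ forever, which is impossible. ∎

**Proof of Lemma 7.** Suppose the path avoids $\mathcal T$. It remains in $\mathcal K$, and all its excursions are finite by Lemma 6.

*Step 1: endpoints of excursions.* Consider an endpoint of an off-axis excursion at which $P\ne0$. By (13),
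$$\big(\log\tan(\theta/2)\big)'=-\frac{4PG_\theta}{r\sin\theta}.$$
This is not integrable at the endpoint, because $r$ is Lipschitz and vanishes there. Hence $\cos\theta\to-\operatorname{sgn}P$ at a left endpoint, and $\cos\theta\to\operatorname{sgn}P$ at a right endpoint.

It follows that $P\cos\theta$ and $P\gamma$ have a common limit $\Pi\in\{\pm|P|\}$ at each endpoint of every excursion, on or off the axis. There $r'\to-4A_0(R-\Pi)$. Therefore
$$R\le\Pi\ \text{ at a left endpoint},\qquad R\ge\Pi\ \text{ at a right endpoint}.\tag{14}$$
In particular, an off-axis excursion can start only where $R\le-|P|$.

*Step 2: some zero time has $R>-|P|$.* Suppose not. Put $\tilde f=f_0(v)+|P|/4$, which is Lipschitz in time and satisfies $\tilde f\ge f\ge0$.

By (14), every excursion ends with $\Pi=-|P|$, that is, with $f=\tilde f$. By (13), $\tilde f$ therefore falls by at least $\frac14\int\|v'\|^2$ across each excursion.

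At almost every zero time, Lemma 3.2 gives $P=0$ or $\gamma=-\operatorname{sgn}P$. In both cases $|P|'=-\gamma P'$ almost everywhere, so $\tilde f'=-\frac14\|v'\|^2$.

Consequently $v'\in L^2$, and $D\to0$ by (12). Lemma 4 then gives $R+P>0$ at all large times. This contradicts $R\le-|P|$ at large zero times.

Restart the clock at a zero time with $R>-|P|$.

*Step 3: all later zero times have $R>-|P|$.* Let $s_*\in(0,\infty]$ be the first zero time at which this fails.

By Step 1, an excursion starting before $s_*$ has $\gamma\equiv\omega\in\{\pm1\}$. It starts with $-|P|<R\le\omega P$, so $\omega P>0$. In $\mathcal K$, the quantity $\omega P$ is nondecreasing along such an excursion. Together with Lemma 3.2, this shows that on $[0,s_*)$,
$$\gamma=\operatorname{sgn}P\ne0\ \text{ on excursions};\qquad R>0,\quad R\ge|P|,\quad\gamma=\lambda P/R\ \text{ at a.e. zero time}.\tag{15}$$
By (14), each such excursion ends with $R\ge|P|>0$. Furthermore,
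$$P'=(a+b)\gamma-P+a(k-p)\ge(a+b)\gamma-P .$$
So once $P$ is positive, it stays positive on finite time intervals up to $s_*$.

Suppose $s_*<\infty$. We claim that $R<|P|$ on some interval $(s_*-\delta,s_*)$. This follows from continuity unless $P=R=0$ at $s_*$.

In that remaining case, $P\le0$ on $[0,s_*]$. At $s_*$ we have $bq=-ak<0$, and Lemma 4 gives $p<q$. Let $R_k\ge0$ and $R_q=2bq<0$ be the partial derivatives of $R$ at $s_*$, and set
$$\beta=\frac{R_k+R_q}{a+b},\qquad S=R-\beta P .$$
This choice cancels $\gamma$ from the leading term of $S'$. Near $s_*$,
$$S'=\frac{bR_k-aR_q}{a+b}\,(q-p)+o(1)>0 .$$
Hence $S<0$ just before $s_*$. Using $P(s_*)=0$ and (7),
$$(a+b)(1+\beta)=a+b+\kappa ma(2k-1)>0 .$$
Thus $R-|P|=S+(1+\beta)P<0$ just before $s_*$, which proves the claim.

By (15), the zero times in $(s_*-\delta,s_*)$ now form a null set. Some excursion must therefore end in $(s_*-\delta,s_*]$, and it ends with $R\ge|P|>0$. This contradicts the claim or the definition of $s_*$. Hence $s_*=\infty$, and (15) holds for all time.

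*Step 4: $P$ becomes positive.* Suppose $P\le0$ forever. Then $q<0$, and every excursion has $\gamma=-1$. By Lemma 4 and compactness, there is $\delta>0$ such that along the path
$$D\ge-2\delta\quad\Longrightarrow\quad R+P\ge\delta\ \text{ and }\ P-qR\ge\delta .$$
The bounded function $p-(m+1)q$ has derivative $-(m+1)D$. So there is a first time $s_1$ with $D\ge-\delta$.

If $s_1$ lies inside an excursion, then $D'(s_1)\ge0$. On that excursion,
$$D'=(1+q)-(m+1)(1+p),$$
where the nonnegative quantities $1+q$ and $1+p$ decay at the rates $1$ and $m+1$. Hence $D'\ge0$ until the excursion ends. In either case, some zero time has $D\ge-\delta$.

From that time on, as long as $D\ge-2\delta$, (14) forbids a new excursion. Since $P\le0$ and $\lambda\le1$, (15) gives
$$q'=\gamma-q\ge\frac{P-qR}R\ge c>0 .$$
By (11), $D$ then stays at least $-\delta$. So $q'\ge c$ forever, which is impossible.

*Step 5: conclusion.* From some time on, $P>0$ and $\gamma\ge0$. Therefore $\liminf p\ge0$ and $\liminf q\ge0$, and so $\liminf P\ge\frac{ma}{m+1}$. By (15), eventually $\gamma\ge c>0$ almost everywhere, and hence eventually $q>0$.

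Now (9) gives $P>R$ unless $v=v^*$. At a zero time $v\ne v^*$, because the path avoids $\mathcal T$. By (15), the late zero times therefore form a null set, and $\gamma=1$ almost everywhere. Thus $v\to v^*$, with $\theta=0$ on excursions. The path enters $\mathcal T$, a contradiction. ∎

**Proof of Theorem 1.** We claim that there are $T$ and $\eta_0$ such that every run in the theorem enters $\mathcal T$ within $T/\eta$ steps.

If not, there are runs with $\eta_j\to0$ that avoid $\mathcal T$ for rescaled times tending to infinity. A subsequence has a limit path, which avoids $\mathcal T$ because $\mathcal T$ is open. By Lemma 6, this path has zero times $s_i\to\infty$. The distance from $v(s_i)$ to $\mathcal K$ tends to zero.

For each $i$, choose a run with $\eta_j<1/i$ that is within $1/i$ of $(v(s_i),0)$ at step $\lfloor4s_i/\eta_j\rfloor$, and that avoids $\mathcal T$ for a further rescaled time $i$. Restart these runs at those steps. A subsequence has a limit path that starts in $\mathcal K\times\{0\}$ and avoids $\mathcal T$. This contradicts Lemma 7 and proves the claim.

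At the entry time, $r\le C_0+CT$. The theorem now follows from Lemma 5, since $f\le C(\|v-v^*\|+\theta)$ for bounded $v$. ∎

**Proof of Theorem 2.** *Part 1.* At $v=\bar v(-1)$ we have $P<0$, and (8) with $\kappa=1$ gives $R+P=0$. Put $d=\|v-\bar v(-1)\|$ and $\vartheta=\pi-\theta$. While $d$ and $\vartheta$ are small and $r\in[\frac12,2]$, equations (5), (6) and Lemma 8 give
$$\vartheta_{t+1}\le(1-c\eta)\vartheta_t,\qquad d_{t+1}\le(1-\tfrac\eta4)d_t+C\eta\vartheta_t,\qquad\|w^{t+1}-w^t\|\le C\eta(d_t+\vartheta_t).$$
The total movement of $w$ is thus at most $C(d_0+\vartheta_0)$. If $d_0$, $\vartheta_0$ and $|r_0-1|$ are small, the estimates hold forever and the iterates converge to a spurious minimizer.

*Parts 2 and 3.* We construct $\xi\in(0,\frac23)$ and a compact set $\mathcal Q\subset\{p,q\in[-1,-\xi]\}$ that the run can leave only through $\max(p,q)=-\xi$. It will satisfy
$$P<0\ \text{ and }\ R>P\ \text{ on }\mathcal Q,\qquad\lambda_0P+\xi R<0\ \text{ on }\mathcal Q\cap\{\max(p,q)=-\xi\}.\tag{16}$$
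Here $\lambda_0=1$ in Part 2, where the run stays on the axis, and $\lambda_0=2/\pi$ in Part 3.

*Construction for Part 2.* Take $\xi=\xi_*$ from Lemma 4, and
$$\mathcal Q=\mathcal K\cap\{p,q\le-\xi,\ \ 1+p\le(m+1)(1+q)\}.$$
The last inequality holds initially and is preserved by (4). Since $m(1-k)/k\le\frac{2m}{m-1}$, our assumptions on $\alpha$ and $m$ give $\kappa m(1-k)\le k$. Thus $R\ge bq^2>0$ on $\mathcal Q$.

At the corner $p=q=-\xi$, Lemma 4 gives $P+\xi R<0$. So $P<0$ there, and hence on all of $\mathcal Q$. Monotonicity in $p$ extends $P+\xi R<0$ to the face $q=-\xi$.

On the face $p=-\xi$, the function $P+\xi R$ depends on $q$ through $b(q+\xi q^2)$. It is at most its corner value when $q\in[\xi-1/\xi,-\xi]$. On this face $q\ge-\frac{m+\xi}{m+1}$, so it suffices to check
$$\xi^2+\xi\,\frac{m+\xi}{m+1}\le1 .$$
For $m\le3$, we have $\tau_*^2\le3$, so $\xi<0.634$ and the left side is below $0.98$. For $m\ge4$, we have $\tau_*^2\le5/2$, so $\xi<0.613$ and $\xi^2+\xi<1$. This proves (16).

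*Construction for Part 3.* Take $\xi=2/5$ and $\mathcal Q=\{p,q\in[-1,-\xi],\ \|v^\circ\|\le\varepsilon_1\}$. We have $b\ge\frac{49}9a$. For $v^\circ=0$, (3) gives $akp+bq^2\le R\le a+bq^2$. Therefore
$$P\le a-0.4b<0,\qquad R-P\ge-2a+0.56b>0,$$
$$\tfrac2\pi P+\xi R\le a\big(\tfrac2\pi+\xi\big)+b\big(\tfrac2\pi q+\xi q^2\big)\le1.0367a-0.1906b<0 .$$
In the last line, the convex function of $q$ was bounded by its values at the endpoints. These strict inequalities persist for small $\varepsilon_1$, which proves (16). The open set of initializations is given by
$$p_0,q_0\in(-1,-\tfrac23),\qquad\|v_0^\circ\|<\varepsilon_1,\qquad w^0\ne0,\qquad\gamma_0<-\tfrac23 .$$

*The run never leaves $\mathcal Q$.* Apply Lemma 9 with $\omega=-1$ and $\delta=\pi/6$ to each maximal block of iterates with $r_t\ge M\eta$. A block starting at time $0$ has $\gamma_t<-\frac23$ throughout. Every later block starts with $r=O(\eta)$. Hence, for a suitable constant $C$ and before the exit from $\mathcal Q$,
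$$r_t>C\eta\quad\Longrightarrow\quad\gamma_t<-\tfrac23 .\tag{17}$$

Suppose exits occur for a sequence $\eta_j\to0$. Since $p_0,q_0<-\frac23<-\xi$, each exit takes at least a fixed positive rescaled time. Pass to a limit on a window of that length ending at the exit.

If $r\to\infty$ along a subsequence, take the limit of $v$ and $\gamma$ only. Then (17) gives $\gamma\le-\frac23$ throughout the window.

Otherwise we obtain a limit path, with $\gamma\le-\frac23$ on its excursions. Case (ii) of Lemma 3.2 is excluded by $P<0$ and $R>P$. At almost every zero time near the end of the window, (16) therefore gives $\gamma\le\lambda_0P/R\le-\xi-c$.

In both cases, a coordinate $p$ or $q$ that equals $-\xi$ at the end of the window is strictly decreasing just before. It must have exceeded $-\xi$ earlier, a contradiction.

Thus $q_t\le-\xi$ for all $t$. By (2), the loss is a convex combination of its values at $\gamma=1$ and $\gamma=-1$. These are at least $b/8$ and $\frac{ma}{2(m+1)}$, respectively. Therefore
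$$f(v^t,w^t)\ge\min\Big\{\frac b8,\ \frac{ma}{2(m+1)}\Big\}\qquad\text{for all }t.\qquad∎$$
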